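# Particle Methods with Regularized Driving Noise for Hypoelliptic Filtering with Small or Zero Observation Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized particle filters were designed in part for small observation noise. Their original total variation bound nevertheless blows up as this noise vanishes, and its rate deteriorates with the dimension. We regularize the driving noise instead of the state. The signal is a smooth diffusion satisfying a uniform Hörmander condition, observed through a submersion. With $N$ particles and Euler step $\Delta$, the error averaged over the observations is $O(N^{-1/2}+\Delta)$ at any fixed time, both in the weak sense and in total variation, in every dimension. The bounds on error and expected cost are uniform over all observation noise laws satisfying a moment bound, including zero noise. If the signal is also dissipative and has a positive transition density, two periodically restarted copies of the method have error $O(N^{-1/2}+\Delta\log N)$ uniformly in time. The method uses first derivatives of the coefficients, and the limits of its Newton iterations are treated as exact.

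## 1. Introduction

A signal in $\mathbf R^m$, driven by an $r$-dimensional Wiener process, evolves according to

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t\ ,\qquad X_0\sim\mu_0\ ,$$

and is observed at integer times through

$$z_n=h(X_n)+v_n\in\mathbf R^d\ .$$

The $v_n$ are i.i.d. with law $G$, and $X_0$, $W$, $(v_n)$ are independent. The law $G$ may be singular, and $G=\delta_0$ is allowed. We want to approximate the conditional law $\mu_n$ of $X_n$ given $z_{1:n}=(z_1,\dots,z_n)$.

We write $[x]=1+|x|$. The symbol $\|\cdot\|$ denotes the total variation norm of a measure or the supremum norm of a function. The following assumption is in force throughout.

**Assumption R.**

- (R1) The maps $b,\sigma$ are smooth, $\sigma$ is bounded, and their derivatives of every order $\ge1$ are bounded. Let $\sigma_1,\dots,\sigma_r$ be the columns of $\sigma$, and $\sigma_0$ the Stratonovich drift. Among $\sigma_1,\dots,\sigma_r$ and their iterated brackets with $\sigma_0,\dots,\sigma_r$, there are finitely many fields $U_j$ with $\sum_jU_jU_j^*\ge cI$ on $\mathbf R^m$.
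- (R2) The map $h$ is smooth, its derivatives of every order $\ge1$ are bounded, and $\nabla h\,\nabla h^*\ge cI$.
- (R3) The law $\mu_0$ has moments of all orders, and $\int|v|^{2d+1}G(dv)\le M_G$.

Positive constants $C,c,s$ may change from line to line. They depend on $b,\sigma,h,M_G$ and on the exponents in a statement, and in Section 6 also on $\mu_0$. They never depend on $x,y,n,N,\Delta$, or on $G$ other than through $M_G$.

The next lemma combines the estimates of Kusuoka and Stroock [1] with the density bound obtained by integration by parts, see Nualart [2, Section 2.1].

**Lemma 1.1** *Let $X_0=x$, and let $\Sigma$ be the Malliavin matrix of $X_1$. The law $Q(x,\cdot)$ of $X_1$ has a jointly continuous density $p(x,y)$. For every $a\ge1$,*

$$\mathbf E|\Sigma^{-1}|^a\le C[x]^s\ ,\qquad p(x,y)\le C[x]^s[y]^{-a}\ ,$$

*and $h(X_1)$ has a density bounded by $C[x]^s$.*

Since there may be no likelihood function, we use a likelihood measure. With $\mathcal H$ denoting Hausdorff measure, let

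$$\Lambda_z(dx)=\int G(dv)\ \mathbf 1_{\{h(x)=z-v\}}\,(\det\nabla h\nabla h^*)^{-1/2}\,\mathcal H^{m-d}(dx)\ .$$

By the coarea formula,

$$\iint\psi(x,z)\,\Lambda_z(dx)\,dz=\iint\psi(x,h(x)+v)\,G(dv)\,dx\ .\tag{1}$$

If $G$ has a density, $\Lambda_z$ is the usual likelihood times $dx$. The joint density $u_n$ of $(z_{1:n-1},X_n)$ satisfies

$$u_1(y)=\int\mu_0(dx)\,p(x,y)\ ,\qquad u_{n+1}(y)=Tu_n(y):=\int u_n(x)\,p(x,y)\,\Lambda_{z_n}(dx)\ .$$

The density of $z_{1:n}$ is $Z_n=\langle\Lambda_{z_n},u_n\rangle$, and $\mu_n=u_n\Lambda_{z_n}/Z_n$.

LeGland, Musso and Oudjane [3] proposed smoothing the predicted particles with a kernel, so that accurate observations do not make the weights degenerate. For a fixed observation record, their total variation bound is of order $N^{-2/(m+4)}+\Delta$. Its constant grows exponentially in time and contains the ratio of the largest to the smallest value of each likelihood. It therefore gives no control as the noise vanishes. Del Moral, Jacod and Protter [4] treat exact observations by kernel smoothing, at a rate slower than $N^{-1/2}$.

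Later methods steer the signal towards the observation. Guided proposals cover elliptic diffusions [5], and hypoelliptic diffusions that can be matched near the endpoint by a linear process [6]. Other hypoelliptic models have been approached by manifold MCMC [7] and by learned bridges [8]. Recent filters for small or zero noise appear in [9, 10, 11]. Malliavin weights [12] estimate densities at rate $N^{-1/2}$, but they are signed and cannot serve directly as resampling weights. Time-uniform bounds are classical under mixing conditions [13, 14]. Results on noncompact spaces include time-averaged consistency [15], tightness of the asymptotic variance [16], and Lyapunov criteria for Feynman–Kac models [17].

We know of no earlier particle filter with a noise-uniform Monte Carlo rate for general Hörmander diffusions. We construct one, and prove three results.

- Theorem 3.3 gives an importance sampler for Euler paths with a prescribed endpoint. Its weights are nonnegative, and all their moments are bounded uniformly in the endpoint and in $\Delta$.
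- Theorem 5.2 bounds the observation-averaged error of the filter by $O(N^{-1/2}+\Delta)$, weakly and in total variation, uniformly in $G$. There is no bandwidth to select.
- Theorem 6.3 makes the rate $N^{-1/2}$ uniform in time, with discretization error $O(\Delta\log N)$. It uses restarts, and requires a dissipative signal with $p>0$.

## 2. Time discretization scheme

Let $\Delta=1/l$ and $D=rl$, with $l$ an integer. For $w=(w_1,\dots,w_l)\in\mathbf R^D$, set $\bar X_0=x$ and

$$\bar X_i=\bar X_{i-1}+b(\bar X_{i-1})\,\Delta+\sigma(\bar X_{i-1})\sqrt\Delta\,w_i\ .\tag{2}$$

Write $\bar X(w)=\bar X_l$, and let $\bar Q(x,\cdot)$ be its law when $w$ has the standard Gaussian density $\varphi$. Its Malliavin matrix is $\bar\Sigma=\nabla\bar X\,\nabla\bar X^*=\bar\Sigma_l$, where $\bar\Sigma_0=0$ and

$$\bar\Sigma_i=A_i\bar\Sigma_{i-1}A_i^*+\Delta\,\sigma\sigma^*\ ,\qquad A_i=I+\Delta\nabla b+\sqrt\Delta\sum_{j=1}^rw_i^j\,\nabla\sigma_j\ ,\tag{3}$$

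with coefficients evaluated at $\bar X_{i-1}$.

The first two estimates below are the standard strong estimates for the Euler scheme and its Malliavin derivative. They are used by Bally and Talay [18], whose Theorem 3.1 gives the third.

**Lemma 2.1** *Let $w$ consist of the normalized increments of $W$. For every $a\ge1$,*

$$\|\bar X-X_1\|_{L^a}\le C[x]\sqrt\Delta\ ,\qquad\|\bar\Sigma-\Sigma\|_{L^a}\le C[x]^s\sqrt\Delta\ ,\qquad\|\bar Q(x,\cdot)-Q(x,\cdot)\|\le C[x]^s\Delta\ .$$

Let $g:\mathbf R^m\to\mathbf R^k$ be either $h$ (with $k=d$) or the identity (with $k=m$). Define

$$F(w)=g(\bar X(w))\ ,\qquad\gamma=\nabla F\,\nabla F^*\ ,\qquad\lambda=\min(1,\lambda_{\min}(\gamma))\ .$$

**Lemma 2.2** *For standard Gaussian $w$ and every $a\ge1$,*

$$\mathbf P[\lambda<\Delta]\le C[x]^s\Delta^a\ ,\qquad\mathbf E[\lambda^{-a}\,\mathbf 1_{\{\lambda\ge\Delta/2\}}]\le C[x]^s\ .$$

**Proof:** By (R2), $\lambda_{\min}(\gamma)\ge c\,\lambda_{\min}(\bar\Sigma)$. For $\Delta\le t\le1$ we have $t\le t^{1/4}$ and $\sqrt\Delta/t^{1/4}\le t^{1/4}$. Lemmas 1.1 and 2.1 with exponent $4a$ then give

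$$\mathbf P[\lambda<t]\le\mathbf P[\lambda_{\min}(\Sigma)<2t^{1/4}/c]+\mathbf P[\,|\bar\Sigma-\Sigma|>t^{1/4}/c\,]\le C[x]^st^a\ .$$

Taking $t=\Delta$ proves the first claim. The second follows by integrating this tail bound with exponent $a+1$. ■

## 3. Regularization of the driving noise

Let $B$ be a $D\times(k+1)$ matrix with independent standard Gaussian entries, and let $\mathbb S$ be the unit sphere of $\mathbf R^{k+1}$. For each $\theta\in\mathbb S$ the vector $B\theta$ is standard Gaussian. Every point of the random surface $\{\bar X(B\theta),\ \theta\in\mathbb S\}$ thus has law $\bar Q(x,\cdot)$. Spreading a particle over this surface causes no smoothing bias, so the surface need not shrink as $N$ grows.

Set

$$M=1+\sup_{|\theta|\le2}\big(|\partial_\theta\bar X(B\theta)|+|\partial_\theta F(B\theta)|+|\partial_\theta^2F(B\theta)|+|\partial_\theta\gamma(B\theta)|\big)\ .$$

**Lemma 3.1** *For every $a\ge1$, $\mathbf EM^a\le C$.*

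**Proof:** Put $w=B\theta$ in (2) and (3), with $|\theta|\le3$. Let $Y_i$ be a $\theta$-derivative of $\bar X_i$ of order $\ge1$, or of $\bar\Sigma_i$ of order $\ge0$. Then $Y_0=0$ and

$$Y_i=Y_{i-1}+\sqrt\Delta\,(P_iY_{i-1}+R_i)+\Delta\,(P_i'Y_{i-1}+R_i')\ .$$

Here $P_i,R_i$ are linear in the $i$-th block of rows of $B$, hence centered given the earlier blocks. The terms $P_i,P_i'$ are bounded by a polynomial in the $i$-th block. The terms $R_i,R_i'$ are bounded by a polynomial in that block and in the lower order derivatives at step $i-1$ (including, in the case of $\bar\Sigma$, derivatives of $\bar X_{i-1}$).

These bounds do not involve $x$, because $\sigma$ is bounded and $b$ enters only through its derivatives. By induction, the Burkholder and Gronwall inequalities bound all moments of $Y_l$ uniformly in $x,\theta,\Delta$. The chain rule and Sobolev embedding on $\{|\theta|<3\}$ finish the proof. ■

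Given a target $y\in\mathbf R^k$, a *root* is a point $\theta\in\mathbb S$ with $F(B\theta)=y$. The Gram matrix of the tangential derivative of $\theta\mapsto F(B\theta)$ is

$$S(\theta)=\nabla F(B\theta)\,B\,(I-\theta\theta^*)\,B^*\,\nabla F(B\theta)^*\ .$$

A root is *admissible* if $\lambda(B\theta)\ge\Delta$ and $S(\theta)\ge\gamma(B\theta)/k$.

The *solver* starts from $\theta_0\in\mathbb S$ and applies Newton's method in $\mathbf R^{k+1}$ to

$$\Theta(\theta)=\big(F(B\theta)-y,\ \tfrac12(|\theta|^2-1)\big)\ .$$

It fails if a Jacobian is singular, or if $|\theta_{j+1}-\theta_j|>2^{-2^j}$ for some $j\ge0$. Otherwise it returns the limit, which is a root.

**Lemma 3.2** *Let $\theta$ be an admissible root and $\rho=\lambda(B\theta)/(12\sqrt kM^2)$. If $\theta_0\in\mathbb S$ and $|\theta_0-\theta|\le\rho$, then the solver returns $\theta$, and $\frac12\le\lambda(B\theta_0)/\lambda(B\theta)\le2$.*

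**Proof:** In an orthonormal basis ending with $\theta$, the matrix $\nabla\Theta(\theta)$ is block triangular. Its diagonal blocks are $1$ and the tangential derivative, whose inverse has norm at most $\sqrt{k/\lambda}$. The remaining block has norm at most $M$. Hence $|\nabla\Theta(\theta)^{-1}|\le K:=3\sqrt kM/\lambda$, and $\rho=1/(4KM)$.

The map $\nabla\Theta$ is $M$-Lipschitz on the ball of radius 2. If $e_j=|\theta_j-\theta|\le\rho$, then $|\nabla\Theta(\theta_j)^{-1}|\le2K$, and Taylor's formula gives $e_{j+1}\le KMe_j^2$. Thus $e_j\le KMe_j\le4^{-2^j}$, and the solver converges to $\theta$ without failing. Finally, $|\lambda(B\theta_0)-\lambda(B\theta)|\le M\rho\le\lambda(B\theta)/12$. ■

Let $c_k=|\mathbb S|\;\mathbf P[\Gamma\Gamma^*\ge I/k]>0$, where $\Gamma$ is a standard Gaussian $k\times k$ matrix. The *sampler* from $x$ with target $y$ proceeds as follows.

(i) Draw $B$, and run the solver from a uniform point of $\mathbb S$. Unless it returns an admissible root, output $\omega_y=0$, $\tau_y=0$, $w_y=0$, $\xi_y=x$.

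(ii) If it returns the admissible root $\theta$, rerun it from independent uniform points until it returns $\theta$ again. Let $\tau_y\ge1$ be the number of reruns.

(iii) Output

$$w_y=B\theta\ ,\qquad\xi_y=\bar X(w_y)\ ,\qquad\omega_y=\frac{\tau_y}{c_k\sqrt{\det S(\theta)}}\ .$$

The measure to be sampled is

$$\nu_y(dw)=\mathbf 1_{\{F(w)=y,\ \lambda(w)\ge\Delta\}}\,(\det\gamma(w))^{-1/2}\,\varphi(w)\,\mathcal H^{D-k}(dw)\ .$$

By the coarea formula,

$$\int\nu_y(dw)\,dy=\mathbf 1_{\{\lambda(w)\ge\Delta\}}\,\varphi(w)\,dw\ .\tag{4}$$

So $\nu_y$ is the unnormalized law of the driving noise given $F=y$, with the rare event $\{\lambda<\Delta\}$ removed.

**Theorem 3.3** *For every $x$, every $y$ and every measurable $\psi\ge0$,*

$$\mathbf E[\omega_y\,\psi(w_y)]=\langle\nu_y,\psi\rangle\ .\tag{5}$$

*For all integers $a\ge1$ and $a'\ge0$,*

$$\mathbf E[\omega_y^a\,[\xi_y]^{a'}]+\mathbf E[\tau_y^a]\le C[x]^s\ .\tag{6}$$

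**Proof:** Given $B$, let $\pi(\theta)$ be the probability that the solver returns the admissible root $\theta$. It is positive by Lemma 3.2. If step (i) returns $\theta$, then $\tau_y$ is geometric with mean $1/\pi(\theta)$. Hence

$$\mathbf E[\omega_y\psi(w_y)\mid B]=\frac1{c_k}\sum_{\theta\text{ admissible}}\frac{\psi(B\theta)}{\sqrt{\det S(\theta)}}\ .$$

Apply the coarea formula to the two projections of the manifold $\{(\theta,B):\theta\in\mathbb S,\ F(B\theta)=y,\ \det S(\theta)>0\}$. This gives the Kac–Rice identity

$$\mathbf E\sum_{\theta\text{ admissible}}\frac{\psi(B\theta)}{\sqrt{\det S(\theta)}}=\int_{\mathbb S}d\theta\int\psi(w)\ \mathbf P[S(\theta)\ge\gamma(w)/k\mid B\theta=w]\ \nu_y(dw)\ .$$

Let the columns of $E$ be an orthonormal basis of $\theta^\perp$. The matrix $BE$ is standard Gaussian and independent of $B\theta$. Given $B\theta=w$, the matrix $\gamma(w)^{-1/2}\nabla F(w)BE$ therefore has the law of $\Gamma$. The conditional probability above equals $c_k/|\mathbb S|$, which proves (5).

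For (6), let $\mathcal C_\theta\subset\mathbb S$ be the cap of Lemma 3.2. Its normalized area satisfies

$$\pi(\theta)\ge|\mathcal C_\theta|\ge c\,(\lambda(B\theta)/M^2)^k\ .$$

The $a$-th moment of the geometric variable is at most $a!\,\pi(\theta)^{-a}$. Also $\det S(\theta)\ge(\lambda(B\theta)/k)^k$, and $[\bar X(B\theta)]\le[\bar X(0)]+M\le C[x]M$. Conditionally on $B$, the left side of (6) is therefore at most

$$C[x]^{a'}\sum_{\theta\text{ admissible}}|\mathcal C_\theta|\,\Big(\frac M{\lambda(B\theta)}\Big)^{q}$$

for some $q=q(a,a',k)$. The caps are disjoint, because the solver returns different roots on them. On each cap, $\lambda$ stays within a factor 2 of its value at the root. The last expression is thus at most

$$C[x]^{a'}M^q\int_{\mathbb S}\lambda(B\theta)^{-q}\,\mathbf 1_{\{\lambda(B\theta)\ge\Delta/2\}}\,d\theta\ ,$$

which does not depend on $y$. The Cauchy–Schwarz inequality and Lemmas 2.2 and 3.1 give (6). ■

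**Remark 3.4** Sampling a level set by random slices with integral-geometric weights appears in Mangoubi and Edelman [19] and in Breiding and Marigliano [20]. For $k=1$, our slice is the ellipse of Murray, Adams and MacKay [21]. Estimating the reciprocal size of a Newton basin by repeated trials is a device used in rendering by Zeltner, Georgiev and Jakob [22]. The new point is estimate (6), which holds uniformly as $D\to\infty$ and whatever the bracket structure. It relies on discarding nearly tangential roots. This does not affect (5), because the discarded fraction is the same for every path.

## 4. Interacting particle method

The recursion starts from $\eta_0^N=\mu_0$. At each time it produces a weighted particle system $\eta_n^N$ and a regularized approximation $\mu_n^N$:

$$\eta_{n-1}^N\xrightarrow{\ \text{selection}\ }(x^1,\dots,x^N)\xrightarrow{\ \text{sampler}\ }\eta_n^N\ ,\ \mu_n^N\ .$$

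Independently for $i=1,\dots,N$:

(i) Draw $x^i\sim\eta_{n-1}^N$ and $v^i\sim G$.

(ii) Run the sampler from $x^i$ with $g=h$ and target $z_n-v^i$. Call the output $(\xi_n^i,\omega_n^i)$.

(iii) Draw a new matrix $B$ and a new sequence of starting points. Let $\kappa_n^i(y)$ be the weight they produce from $x^i$, with $g$ the identity and target $y\in\mathbf R^m$.

Then set

$$\eta_n^N\propto\sum_{i=1}^N\omega_n^i\,\delta_{\xi_n^i}\ ,\qquad\mu_n^N(dy)\propto\sum_{i=1}^N\kappa_n^i(y)\ \Lambda_{z_n}(dy)\ .$$

If a measure cannot be normalized, it is replaced by $\mu_0$. Steps (i) and (ii) form a random-weight particle filter in the sense of [23]. The random functions $\kappa_n^i$ replace the kernels of [3]. They are evaluated on demand and do not enter the recursion.

**Lemma 4.1** *Fix $x^i=x$ and $z_n=z$, and write $\xi^z,\omega^z,\kappa$ for the outputs. For $\|\psi\|\le1$, $\phi\ge0$ and integers $a\ge1$, $a'\ge0$,*

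$$\Big|\int\mathbf E[\omega^z\psi(\xi^z,z)]\,dz-\iint\psi(x',z)\,p(x,x')\,\Lambda_z(dx')\,dz\Big|\le C[x]^s\Delta\ ,\tag{7}$$

$$\int\mathbf E[\omega^z\phi(\xi^z)]\,dz\le\bar Q\phi(x)\ ,\qquad\int[z]^{2d+1}\,\mathbf E\big[(\omega^z)^a[\xi^z]^{a'}\big]\,dz\le C[x]^s\ ,\tag{8}$$

$$\int|\mathbf E\kappa(y)-p(x,y)|\,dy\le C[x]^s\Delta\ ,\qquad\mathbf E\,\kappa(y)^2\le C[x]^s[y]^{-2m-2}\ .\tag{9}$$

**Proof:** By (4) and (5), with $v\sim G$ independent of $\bar X$,

$$\int\mathbf E[\omega^z\psi(\xi^z,z)]\,dz=\mathbf E[\mathbf 1_{\{\lambda\ge\Delta\}}\,\psi(\bar X,h(\bar X)+v)]\ .$$

This gives the first part of (8). Together with (1) and Lemmas 2.1 and 2.2, it gives (7). The first part of (9) follows in the same way.

When $\omega_y>0$ we have $y=g(\xi_y)$, so $[y]\le C[\xi_y]$. By increasing $a'$ in (6), we may therefore insert any negative power of $[y]$ in the bound on the weights. This gives the second part of (9). With $[z]\le[z-v][v]$ and (R3), it also gives the second part of (8). ■

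**Lemma 4.2** *At time $n$, the expected number of solver calls per particle in step (ii) is at most $C\,\mathbf E[X_{n-1}]^s$, whatever the law of the selected particles.*

**Proof:** Given $x^i$, $B$ and the target, the mean of $\tau$ is the number of admissible roots. By the area formula, the integral of this number over all targets is at most $\int_{\mathbb S}\sqrt{\det S}\,d\theta\le CM^d$. Given $X_{n-1},z_{1:n-1},x^i,v^i,B$, the target has a density bounded by $C[X_{n-1}]^s$, by Lemma 1.1. Now apply Lemma 3.1, whose bound does not depend on $x$. ■

**Remark 4.3** One Newton iteration takes $O(1/\Delta)$ operations, as does the evaluation of $\gamma$ by (3). By the failure rule, a successful call reaches precision $t$ in $O(\log\log(1/t))$ iterations. We treat solver outcomes and comparisons of roots as exact, and do not analyze rounding errors.

## 5. Error estimates (finite horizon)

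From now on, $\mathbf E$ averages over both the model and the simulation. The expectation $\mathbf E_{\rm MC}$ averages over the simulation alone, with the observation values as parameters. Set $\delta=N^{-1/2}+\Delta$, and

$$\mathcal E_n=\mathbf E\|\mu_n^N-\mu_n\|+\sup_{\|\phi\|\le1}\mathbf E|\langle\eta_n^N-\mu_n,\phi\rangle|\ ,\qquad J_n=\max_{0\le j<n}\langle\mu_0,\bar Q^j[\cdot]^s\rangle\ ,$$

with $s$ fixed and large enough. The standard moment bound for the Euler scheme gives $J_n\le e^{Cn}\langle\mu_0,[\cdot]^s\rangle$ for all $\Delta$.

For a random function $e(z_{1:j-1},y)$, let

$$|e|_1=\mathbf E_{\rm MC}\iint|e|\,dz_{1:j-1}\,dy\ .$$

By (1), $|Te|_1\le|e|_1$. We use the usual unnormalized particle quantities

$$Z_n^N=\prod_{j=1}^n\Big(\frac1N\sum_i\omega_j^i\Big)\ ,\qquad u_n^N(y)=Z_{n-1}^N\int\eta_{n-1}^N(dx)\,p(x,y)\ .$$

Let $\mathcal F_j$ be generated by the simulation up to time $j$. For $j\ge1$,

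$$u_{j+1}^N(y)=\frac{Z_{j-1}^N}N\sum_i\omega_j^i\,p(\xi_j^i,y)\ ,$$

and the summands are i.i.d. given $\mathcal F_{j-1}$. Denote their conditional moment of order $a$ by $m_a$. Define

$$\bar u_{j+1}=Z_{j-1}^N\,m_1\ ,\qquad b_{j+1}=\bar u_{j+1}-Tu_j^N\ ,\qquad f_{j+1}=u_{j+1}^N-\bar u_{j+1}\ .$$

Since $u_1^N=u_1$,

$$u_n^N-u_n=\sum_{j=2}^nT^{n-j}(b_j+f_j)\ .\tag{10}$$

**Lemma 5.1** *For $2\le j\le n$, with the convention $0/0=0$,*

$$|b_j|_1\le CJ_n\Delta\ ,\qquad|f_j|_1\le\frac{CJ_n}{\sqrt N}\ ,\qquad\Big|\frac{|f_j|^{4/3}}{\bar u_j^{1/3}}\Big|_1\le\frac{CJ_n}{N^{2/3}}\ .$$

**Proof:** Iterating the first part of (8) gives, for $0\le j<n$,

$$\mathbf E_{\rm MC}\int Z_j^N\,\langle\eta_j^N,[\cdot]^s\rangle\,dz_{1:j}\le J_n\ .\tag{11}$$

We prove the bounds at index $j+1$. Apply (7) to $\psi(x',z)=\int\varsigma(z,y)\,p(x',y)\,dy$, take the supremum over $|\varsigma|\le1$, and use (11). This bounds $|b_{j+1}|_1$.

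By Lemma 1.1, $\int[y]^{2m+1}p(\xi,y)^3\,dy\le C[\xi]^{a'}$ for some $a'$. Hölder's inequality and (8) give

$$\iint m_3^{1/3}\,dz_j\,dy\le C\Big(\iint[z_j]^{2d+1}[y]^{2m+1}\,m_3\,dz_j\,dy\Big)^{1/3}\le C\langle\eta_{j-1}^N,[\cdot]^s\rangle\ .$$

Hence $|Z_{j-1}^Nm_3^{1/3}|_1\le CJ_n$ by (11). Moreover,

$$\mathbf E_{\rm MC}[f_{j+1}^2\mid\mathcal F_{j-1}]\le(Z_{j-1}^N)^2\,m_2/N\ .$$

The second bound now follows from $m_2^{1/2}\le m_3^{1/3}$, and the third from $m_2^2\le m_1m_3$. ■

By (10), it follows that for $2\le j\le n$,

$$|u_j^N-u_j|_1+|\bar u_j-u_j|_1\le C\,n\,J_n\,\delta\ .\tag{12}$$

**Theorem 5.2** *Under Assumption R, for all $n,N\ge1$ and all $\Delta=1/l$,*

$$\mathcal E_n\le C\,n\,J_n\,\Big(\frac1{\sqrt N}+\Delta\Big)\ ,$$

*where $C$ depends on $G$ only through $M_G$.*

**Proof:** Let $\zeta=u_n^N\Lambda_{z_n}/Z_n$, and

$$\mathcal D_n=\mathbf E\|\zeta-\langle\zeta,1\rangle\mu_n\|+\mathbf P\big[\,|\langle\zeta,1\rangle-1|>\tfrac14\,\big]\ .$$

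We first show that

$$\mathcal E_n\le4\,\mathcal D_n+CJ_n\delta\ .\tag{13}$$

Since $Z_n$ is the density of $z_{1:n}$, identity (1) gives

$$\mathbf E\|e\,\Lambda_{z_n}/Z_n\|\le|e|_1\ .\tag{14}$$

Introduce

$$\zeta'=\frac{Z_{n-1}^N}{NZ_n}\sum_i\kappa_n^i\,\Lambda_{z_n}\ ,\qquad\zeta''=\frac{Z_n^N}{Z_n}\,\eta_n^N\ .$$

Given $\mathcal F_{n-1}$, each is an average of $N$ i.i.d. terms. For $\zeta'$, the bias and standard deviation are controlled by (9). With (11) and (14), this gives $\mathbf E\|\zeta'-\zeta\|\le CJ_n\delta$.

For $\zeta''$, the bias is controlled by (7). By (8) and Cauchy–Schwarz,

$$\int\mathbf E_{\rm MC}[(\omega_n^1)^2\mid\mathcal F_{n-1}]^{1/2}\,dz_n\le C\langle\eta_{n-1}^N,[\cdot]^s\rangle\ .$$

Hence $\mathbf E|\langle\zeta''-\zeta,\psi\rangle|\le CJ_n\delta$ for every $\psi$ bounded by 2, even if $\psi$ depends on $z_{1:n}$.

If $\chi$ is a finite nonnegative measure with normalization $\hat\chi$ (arbitrary when $\chi=0$), then for $\|\phi\|\le1$,

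$$|\langle\hat\chi-\mu_n,\phi\rangle|\le2\,|\langle\chi,\phi-\langle\mu_n,\phi\rangle\rangle|+2\cdot\mathbf 1_{\{\langle\chi,1\rangle<1/2\}}\ .$$

Apply this to $\zeta''$ with $\phi$ fixed, and to $\zeta'$ with a supremum over $\phi$. Compare both with $\zeta$, using Markov's inequality for the indicator. This proves (13).

Finally, $\mathcal D_n\le6\,\mathbf E\|\zeta-\mu_n\|\le6\,|u_n^N-u_n|_1$ by (14), and (12) completes the proof. ■

**Remark 5.3** The exponent of $N$ does not depend on $m$ or $d$, but the constant does. In contrast with [3], the error is averaged over the observations, which are assumed to follow the model. By Markov's inequality, the bound multiplied by $1/\alpha$ holds for $\mathbf E_{\rm MC}\|\mu_n^N-\mu_n\|$ outside a set of records of probability $\alpha$.

## 6. Error estimates (infinite horizon)

**Assumption E.**

- (E1) There is a $C^2$ function $V$ with bounded Hessian such that $c[x]^2\le V\le C[x]^2$ and $b\cdot\nabla V\le C-cV$.
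- (E2) $p(x,y)>0$ for all $x,y$.

Under (R1), condition (E2) holds when $\sigma_1,\dots,\sigma_r$ alone are bracket generating [24]. It also holds for kinetic Langevin equations [25]. No uniform lower bound on $p$ is required.

By (E1) and Itô's formula, $QV^a\le\rho_aV^a+K_a$ for every $a\ge1$, with $\rho_a<1$. By Lemma 2.1, $|\bar QV^a-QV^a|\le C\sqrt\Delta\,V^a$. The moments of $X_n$ are therefore bounded in $n$, and $\sup_nJ_n\le C$ for $\Delta\le\Delta_0$. We may assume $\Delta\le\Delta_0$, since otherwise the two theorems below are trivial.

The next lemma uses the doubling argument of Kleptsyna and Veretennikov [26], see also [27]. We give the proof because uniformity in $G$ is essential. Let

$$\beta_{j,n}=\big\|\,\mathbf P[X_n\in\cdot\mid X_j,z_{1:n}]-\mu_n\big\|\ .$$

**Lemma 6.1** *Under Assumptions R and E, $\mathbf E\beta_{j,n}\le Ce^{-c(n-j)}$ for $0\le j\le n$.*

**Proof:** Put $\ell=n-j$ and $\varrho=(1+\rho_1)/2$. Choose $A\ge1$ with $(1+K_1/A)\,\varrho^{1/8}<1$, and let $U=V+A$. Then $QU\le(1+K_1/A)\,U$ everywhere, and $QU\le\varrho\,U$ outside a large closed ball $\mathcal K$. Let $O$ be the number of integers $i\in[j,n]$ with $X_i\notin\mathcal K$. Iteration gives

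$$\mathbf E\varrho^{-O}\le(1+K_1/A)^{\ell+1}\,\mathbf EU(X_j)\ ,$$

so $\mathbf P[O>\ell/8]\le Ce^{-c\ell}$.

Choose $\alpha\in(0,1)$ with $\alpha\le p\le1/\alpha$ on $\mathcal K\times\mathcal K$. Given $z_{1:n}$, let $X'_{j:n}$ be an independent copy of $X_{j:n}$. Each has conditional law proportional to

$$\mu_j(dx_j)\prod_{i=j}^{n-1}p(x_i,x_{i+1})\,\Lambda_{z_{i+1}}(dx_{i+1})\ .$$

Call $i\in[j,n-1]$ *eligible* if $X_i,X_{i+1},X_i',X_{i+1}'$ all lie in $\mathcal K$. Given the paths, mark each eligible $i$ independently with probability

$$\frac{\alpha^2}{p(X_i,X_{i+1})\,p(X_i',X_{i+1}')}\in[\alpha^4,1]\ .$$

On the event that the first mark is at $i$, the two transition densities at step $i$ are replaced in the joint law by $\alpha^2$ times the indicator of eligibility. On this event, the law is therefore invariant under exchanging $X_{i+1:n}$ and $X'_{i+1:n}$. Consequently,

$$\mathbf E\beta_{j,n}=\sup_{\|\psi\|\le1}\mathbf E[\psi(z_{1:n},X_j,X_n)-\psi(z_{1:n},X_j,X_n')]\le2\,\mathbf P[\text{no mark}]\ .$$

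Unconditionally, both paths have the law of the signal. If each lies outside $\mathcal K$ at no more than $\ell/8$ times, then at least $\ell/2$ indices are eligible. Thus $\mathbf P[\text{no mark}]\le2Ce^{-c\ell}+(1-\alpha^4)^{\ell/2}$. ■

**Theorem 6.2** *Under Assumptions R and E,*

$$\mathcal E_n\le C\,\Big[\frac1{\sqrt N}+\Big(\frac n{\sqrt N}\Big)^{5/4}+n\Delta\Big]\ .$$

*In particular, $\mathcal E_n\le C\,(N^{-1/2}+n\Delta)$ for $n\le N^{1/10}$.*

**Proof:** We may assume $n\delta\le1$. Split

$$f_j=\varepsilon_ju_j+f_j\,\mathbf 1_{\{\bar u_j>2u_j\}}\ ,\qquad\varepsilon_j=\frac{f_j}{u_j}\,\mathbf 1_{\{\bar u_j\le2u_j\}}\ .$$

This is legitimate because $f_j=0$ almost surely where $\bar u_j=0$. Evaluate $\varepsilon_j$ at $(z_{1:j-1},X_j)$, whose density is $u_j$. The third bound of Lemma 5.1 gives

$$\|\varepsilon_j\|_{L^{4/3}(\mathbf P)}\le C/\sqrt N\ .\tag{15}$$

On $\{\bar u_j>2u_j\}$ we have $\bar u_j\le2|\bar u_j-u_j|$. By Hölder's inequality, Lemma 5.1 and (12),

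$$|f_j\mathbf 1_{\{\bar u_j>2u_j\}}|_1\le\Big|\frac{|f_j|^{4/3}}{\bar u_j^{1/3}}\Big|_1^{3/4}\,\big(2\,|\bar u_j-u_j|_1\big)^{1/4}\le\frac{C\,(n\delta)^{1/4}}{\sqrt N}\ .$$

Thus (10) becomes

$$u_n^N=u_n+\sum_{j=2}^nT^{n-j}(\varepsilon_ju_j)+r_n\ ,\qquad|r_n|_1\le C\,\big(n\Delta+(n\delta)^{5/4}\big)\ .$$

Let $\mathcal G$ be generated by $z_{1:n}$ and the random inputs of the algorithm. These inputs are independent of the model, so by Bayes' formula the measure $\zeta$ of Section 5 is

$$\zeta=\mu_n+\sum_{j=2}^n\mathbf E\big[\,\varepsilon_j\ \mathbf P[X_n\in\cdot\mid X_j,z_{1:n}]\ \big|\ \mathcal G\,\big]+\frac{r_n\Lambda_{z_n}}{Z_n}\ .$$

We bound the two terms of $\mathcal D_n$. Since $\beta_{j,n}\le2$, Lemma 6.1 gives $\|\beta_{j,n}\|_{L^4}\le Ce^{-c(n-j)/4}$. By (14), (15) and Hölder's inequality,

$$\mathbf E\|\zeta-\langle\zeta,1\rangle\mu_n\|\le\sum_{j=2}^n\mathbf E[\,|\varepsilon_j|\,\beta_{j,n}]+2|r_n|_1\le\frac C{\sqrt N}+2|r_n|_1\ .$$

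The variable $\sum_j\mathbf E[\varepsilon_j\mid\mathcal G]$ has $L^{4/3}$ norm at most $Cn/\sqrt N$. Markov's inequality therefore gives

$$\mathbf P\big[\,|\langle\zeta,1\rangle-1|>\tfrac14\,\big]\le C\,(n/\sqrt N)^{4/3}+8\,|r_n|_1\ .$$

The result follows from (13) and $n\delta\le1$. ■

The proofs of Lemma 6.1 and Theorem 6.2 use the initial law only through a moment of some fixed order $s_0$. Both results therefore apply to the initial density $q(x)\propto[x]^{-s_0-m-1}$.

Fix an integer $L\ge1$. The *restarted method* launches the algorithm from $\mu_0$ at time 0, and launches a new copy from $q$ at each of the times $L,2L,\dots$. Each copy processes the next $2L$ observations and is then discarded. The output at time $n$ is that of the oldest copy that processes $z_n$. At most two copies process any observation. Limiting the memory of a filter is an old device, see Jazwinski [28]. Let $\mathcal E_n^L$ be the error of this output relative to the full filter $\mu_n$, defined as in Section 5.

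**Theorem 6.3** *Under Assumptions R and E, there are $C,c>0$, depending on $G$ only through $M_G$, such that*

$$\sup_{n\ge1}\mathcal E_n^L\le C\,\Big[\frac1{\sqrt N}+\Big(\frac L{\sqrt N}\Big)^{5/4}+L\Delta+e^{-cL}\Big]\ .$$

*For $N\ge2$ and $L=\lceil c^{-1}\log N\rceil$, this gives*

$$\sup_{n\ge1}\mathcal E_n^L\le C\,\Big[\frac1{\sqrt N}+\Delta\log N\Big]\ .$$

*The recursion makes at most $CN$ solver calls per observation on average.*

**Proof:** For $n\le2L$, apply Theorem 6.2. Otherwise the output comes from a copy launched at a time $j\ge1$ with $L<n-j\le2L$.

By Lemma 1.1 and the uniform moment bounds, the density of $X_j$ is at most $Cq$. Hence the law of $(X_j,z_{j+1:n})$ is at most $C$ times its law in the model started from $q$ at time $j$. Let $\mu_n^q$ be the exact filter of that model, evaluated on $z_{j+1:n}$. Theorem 6.2 and this domination bound the error of the copy relative to $\mu_n^q$ by

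$$C\,[N^{-1/2}+(L/\sqrt N)^{5/4}+L\Delta]\ .$$

It remains to compare $\mu_n^q$ with $\mu_n$. The kernel $\Phi=\mathbf P[X_n\in\cdot\mid X_j,z_{j+1:n}]$ is the same in both models. By the Markov property, $\mu_n=\mathbf E[\Phi\mid z_{1:n}]$. Convexity, the domination above, and Lemma 6.1 for the model started from $q$ give

$$\mathbf E\|\mu_n-\mu_n^q\|\le\mathbf E\|\Phi-\mu_n^q\|\le Ce^{-c(n-j)}\le Ce^{-cL}\ .$$

The cost bound follows from Lemma 4.2. ■

**Remark 6.4** Theorem 6.3 addresses three questions raised in [3]: small observation noise (Remark 2.3 there), uniformity in time (Remark 6.4 there), and the choice of bandwidth (Remark 7.4 there). Fully noise-free signals, which also motivated [3], are excluded by (R1). We do not know whether the restarts, or the factor $\log N$ in the discretization term, can be removed.

## References

[1] S. Kusuoka and D. Stroock, "Applications of the Malliavin calculus, Part II," *J. Fac. Sci. Univ. Tokyo Sect. IA Math.*, vol. 32, pp. 1–76, 1985.

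[2] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[3] F. LeGland, C. Musso, and N. Oudjane, "An analysis of regularized interacting particle methods for nonlinear filtering," 1998.

[4] P. Del Moral, J. Jacod, and P. Protter, "The Monte-Carlo method for filtering with discrete-time observations," *Probab. Theory Related Fields*, vol. 120, pp. 346–368, 2001.

[5] B. Delyon and Y. Hu, "Simulation of conditioned diffusion and application to parameter estimation," *Stochastic Process. Appl.*, vol. 116, pp. 1660–1675, 2006.

[6] J. Bierkens, F. van der Meulen, and M. Schauer, "Simulation of elliptic and hypo-elliptic conditional diffusions," *Adv. Appl. Probab.*, vol. 52, pp. 173–212, 2020.

[7] M. Graham, A. Thiery, and A. Beskos, "Manifold Markov chain Monte Carlo methods for Bayesian inference in diffusion models," *J. R. Stat. Soc. B*, vol. 84, pp. 1229–1256, 2022.

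[8] E. Grong, K. Habermann, and S. Sommer, "Score matching for sub-Riemannian bridge sampling," preprint, 2024.

[9] A. Zhumekenov, A. Beskos, D. Crisan, A. Jasra, and N. Kantas, "Particle filtering for a class of state-space models with low and degenerate observational noise," arXiv:2601.08411, 2026.

[10] J. Beh, P. Del Moral, and A. Jasra, "Multilevel filtering on manifolds with light Schrödinger bridges," arXiv:2611.22443, 2026.

[11] F. van der Meulen, "Conditioning diffusions on a terminal bearing," arXiv:2610.13659, 2026.

[12] E. Fournié, J.-M. Lasry, J. Lebuchoux, and P.-L. Lions, "Applications of Malliavin calculus to Monte-Carlo methods in finance II," *Finance Stoch.*, vol. 5, pp. 201–236, 2001.

[13] P. Del Moral and A. Guionnet, "On the stability of interacting processes with applications to filtering and genetic algorithms," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 37, pp. 155–194, 2001.

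[14] F. LeGland and N. Oudjane, "Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters," *Ann. Appl. Probab.*, vol. 14, pp. 144–187, 2004.

[15] R. van Handel, "Uniform time average consistency of Monte Carlo particle filters," *Stochastic Process. Appl.*, vol. 119, pp. 3835–3861, 2009.

[16] R. Douc, E. Moulines, and J. Olsson, "Long-term stability of sequential Monte Carlo methods under verifiable conditions," *Ann. Appl. Probab.*, vol. 24, pp. 1767–1802, 2014.

[17] "A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models," arXiv:2612.36283, 2026.

[18] V. Bally and D. Talay, "The law of the Euler scheme for stochastic differential equations I," *Probab. Theory Related Fields*, vol. 104, pp. 43–60, 1996.

[19] O. Mangoubi and A. Edelman, "Integral geometry for Markov chain Monte Carlo: overcoming the curse of search-subspace dimensionality," preprint, 2015.

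[20] P. Breiding and O. Marigliano, "Random points on an algebraic manifold," *SIAM J. Math. Data Sci.*, vol. 2, pp. 683–704, 2020.

[21] I. Murray, R. Adams, and D. MacKay, "Elliptical slice sampling," in *Proc. AISTATS*, 2010.

[22] T. Zeltner, I. Georgiev, and W. Jakob, "Specular manifold sampling for rendering high-frequency caustics and glints," *ACM Trans. Graph.*, vol. 39, no. 4, 2020.

[23] P. Fearnhead, O. Papaspiliopoulos, and G. Roberts, "Particle filters for partially observed diffusions," *J. R. Stat. Soc. B*, vol. 70, pp. 755–777, 2008.

[24] G. Ben Arous and R. Léandre, "Décroissance exponentielle du noyau de la chaleur sur la diagonale II," *Probab. Theory Related Fields*, vol. 90, pp. 377–402, 1991.

[25] F. Delarue and S. Menozzi, "Density estimates for a random noise propagating through a chain of differential equations," *J. Funct. Anal.*, vol. 259, pp. 1577–1630, 2010.

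[26] M. Kleptsyna and A. Veretennikov, "On discrete time ergodic filters with wrong initial data," *Probab. Theory Related Fields*, vol. 141, pp. 411–444, 2008.

[27] R. Douc, G. Fort, E. Moulines, and P. Priouret, "Forgetting the initial distribution for hidden Markov models," *Stochastic Process. Appl.*, vol. 119, pp. 1235–1256, 2009.

[28] A. Jazwinski, "Limited memory optimal filtering," *IEEE Trans. Automat. Control*, vol. 13, pp. 558–563, 1968.
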